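\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\L}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\title{Almost Separable Matrices and the Error Exponent\\ of Nonadaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A binary matrix with $n$ columns is $\epsilon$-almost $k$-separable if all but an $\epsilon$ fraction of the $k$-sets of columns can be recognised from their disjunction. We show that when $k=o(n)$, $0<\epsilon\le 1/2$ and $\ln(n/\epsilon)=o(k)$, the fewest rows such a matrix can have is asymptotic to the smaller of $n$ and
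\[
 k\max\left\{\log_2\frac nk,\ \frac1{(\ln2)^2}\min\left\{\ln\frac k\epsilon,\ \frac12\ln\frac{nk}\epsilon\right\}\right\}.
\]
For $k=n^{1-\beta}$ with $0<\beta<1$, this determines the error exponent of noiseless nonadaptive group testing, optimised over all designs, at every rate below $1$. We solve the same problem for independent defectives, where the last term of the formula disappears. We also prove an analogue of a theorem of Chen and Hwang: for $n\ge6k$, adding one row to an $\epsilon$-almost $3k$-separable matrix makes it $\sqrt{6\epsilon n/k}$-almost $k$-disjunct.
\end{abstract}

\section{Introduction}

Let $S_1,\dots,S_n$ be the column supports of a binary matrix $\mat A$ with $m$ rows. Call a set $\K$ of $k$ columns \emph{ambiguous} if some other set of $k$ columns has the same union of supports. The matrix is \emph{$k$-separable} if no $k$-set is ambiguous, and \emph{$\epsilon$-almost $k$-separable} if at most an $\epsilon$ fraction are. We write $M(n,k,\epsilon)$ for the least number of rows of an $\epsilon$-almost $k$-separable matrix with $n$ columns.

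In group testing the columns are items, the rows are pools and $\K$ is the set of defectives. Up to a factor of $2$, the fraction of ambiguous sets is the error probability of the best decoder. So $M(n,k,\epsilon)$ is the number of nonadaptive tests needed for a given reliability.

Aldridge, Baldassini and Gunderson \cite{ABG} showed that $O(k\log n)$ rows are enough for any fixed $\epsilon>0$, although $\epsilon=0$ can cost about $k$ times as many. The leading constant for fixed $\epsilon$ was later found by Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{optimal} when $k$ is a power of $n$, and by Bay, Price and Scarlett \cite{BPS} in general. The latter authors close by suggesting that the main problem left is to find how the number of tests grows when $\epsilon$ tends to zero with $n$.

Our main result, Theorem \ref{main}, solves this problem to first order whenever $k=o(n)$ and $\ln(n/\epsilon)=o(k)$. In the usual regime $k=n^{1-\beta}$, $0<\beta<1$, this covers every $\epsilon$ that is not exponentially small in $k$. Beyond that point the number of rows already has the order of the zero-error problem (Corollary \ref{order}).

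The answer has up to three phases before it reaches $n$. At first reliability is free, and the counting bound is tight. Next, each halving of $\epsilon$ costs $k/\ln2$ further rows. Once $\epsilon$ passes $k/n$, the cost drops to half of that. The last phase depends on $k$ being known exactly, and we show that it is absent when items are defective independently (Theorem \ref{iid}). Corollary \ref{exponent} restates both results as error exponents.

The value $k/n$ also settles a question raised at the end of \cite{ABG}. Chen and Hwang \cite{chen} proved that one extra row turns a $2k$-separable matrix into a $k$-disjunct one, and it was left open what survives of this for almost separable matrices. We prove an analogue that applies when $\epsilon$ is small compared with $k/n$, and show that this condition cannot be weakened by more than a constant factor (Theorem \ref{CH}).

Most of the work is in the lower bound on $M(n,k,\epsilon)$. A standard correlation inequality bounds the \emph{expected number} of columns that a random set covers. We need the \emph{probability} of a rare event, and in an arbitrary matrix the covered columns may be concentrated on very few sets. We do not rule out such clustering. Instead we show that it creates ambiguous sets of its own.

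\section{Separable matrices}

For a set $\K$ of columns, write $S(\K)=\bigcup_{i\in\K}S_i$. We say that $\K$ \emph{covers} column $j$ if $S_j\subseteq S(\K)$. A member $i$ of $\K$ is \emph{redundant} if $\K\setminus\{i\}$ covers it.

\begin{definition}
A matrix is \emph{$k$-disjunct} if no set of $k$ columns covers a column outside that set.
\end{definition}

Every $k$-disjunct matrix is $k$-separable, and the theorem of Chen and Hwang \cite{chen} is a partial converse. Kautz and Singleton \cite{ks} built $k$-disjunct matrices with $O(k^2(\log n/\log k)^2)$ rows, and the identity matrix is $k$-disjunct with $n$ rows. The lower bounds going back to D'yachkov and Rykov \cite{DR} show that for $k=n^{1-\beta}$ both disjunct and separable matrices need order $\min\{n,k^2\}$ rows. This is far more than the counting bound $\log_2\binom nk$.

\section{Almost separable matrices}

Almost separable matrices were defined in the introduction. The matching relaxation of disjunctness is as follows.

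\begin{definition}
A matrix is \emph{$\epsilon$-almost $k$-disjunct} if at most an $\epsilon$ fraction of its $k$-sets of columns cover a column outside the set.
\end{definition}

For fixed $k$ and $\epsilon$, Malyutov \cite{malyutov} and Seb\H o \cite{sebo} showed that almost separable matrices meet the counting bound asymptotically. For growing $k$, the bounds of \cite{ABG} were improved in \cite{SC,JAS,thresholds,optimal}. We shall use the following lower bound from this line of work. A \emph{$p$-random} set contains each column independently with probability $p$.

\begin{theorem}[{\cite[Theorem 2.1 and Corollary 2.1]{BPS}, extending \cite{optimal}}]\label{known}
Let $k\to\infty$ with $k\le n/2$, and let $\K$ be either a uniformly random $k$-set or a $(k/n)$-random set. If $\K$ can be recovered from $S(\K)$ with probability bounded away from zero, then
\[
 m\ge(1-o(1))\min\left\{n,\ \max\left\{k\log_2\frac nk,\ \frac{k\ln k}{(\ln2)^2}\right\}\right\}.
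\]
\end{theorem}

This is tight for fixed $\epsilon$, but does not improve as $\epsilon\to0$. For small $\epsilon$, a union bound on the designs of Johnson, Aldridge and Scarlett \cite{JAS} gives almost disjunct, and hence almost separable, matrices with about $k\ln(n/\epsilon)/(\ln2)^2$ rows. For fixed $k$, D'yachkov, Vorobyev, Polyanskii and Shchukin \cite{DVPS} computed the error exponent of random constant-weight almost disjunct matrices. We know of no earlier result that gives the optimal constant when $\epsilon$ is polynomially small.

\begin{theorem}\label{main}
Let $k=k(n)=o(n)$ and $\epsilon=\epsilon(n)\in(0,1/2]$, and suppose that $\ln(n/\epsilon)=o(k)$. Define
\[
 M_0=k\log_2\frac nk,\qquad M_1=\frac{k}{(\ln2)^2}\ln\frac k\epsilon,\qquad M_2=\frac{k}{2(\ln2)^2}\ln\frac{nk}\epsilon .
\]
Then
\[
 M(n,k,\epsilon)=(1+o(1))\min\big\{n,\ \max\{M_0,\min\{M_1,M_2\}\}\big\}.
\]
\end{theorem}

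The hypotheses force $k/\ln n\to\infty$. The inner maximum equals $M_0$ for $\epsilon\ge k(k/n)^{\ln2}$, equals $M_1$ from there down to $\epsilon=k/n$, and equals $M_2$ below that.

To see where the terms come from, suppose each column is covered with probability $b=\exp(-(\ln2)^2m/k)$, as in the best random designs. A set is ambiguous if it has a redundant member and also covers a non-member, since the two can be exchanged. These events have probabilities of about $\min\{1,kb\}$ and $\min\{1,nb\}$. Setting their product equal to $\epsilon$ gives $m=\min\{M_1,M_2\}$. The theorem says that no matrix improves on this to first order.

For polynomial $k$ we obtain the order of growth for every $\epsilon$.

\begin{corollary}\label{order}
Fix $0<\beta<1$ and let $k=\lceil n^{1-\beta}\rceil$. Uniformly over $0\le\epsilon\le1/2$,
\[
 M(n,k,\epsilon)=\Theta\big(\min\{n,\ k^2,\ k\ln(n/\epsilon)\}\big).
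\]
\end{corollary}

Our second result involves no asymptotics. The abstract quotes the case $\ell=k$.

\begin{theorem}\label{CH}
Let $k,\ell\ge1$ and $2k+\ell\le n/2$.
\begin{enumerate}
\item[(a)] Every $\epsilon$-almost $(2k+\ell)$-separable matrix with $n$ columns can be made $\sqrt{6\epsilon n/\ell}$-almost $k$-disjunct by adding one row.
\item[(b)] Let $t\le n/2$ be a positive integer and put $C=tk/n$. There is a $(9Ck/n)$-almost $3k$-separable matrix with $n$ columns such that, whichever row is added, a fraction at least $1-2\ee^{-C/2}-Ck/n$ of the $k$-sets cover a non-member.
\end{enumerate}
\end{theorem}

Thus for $k=o(n)$, one row converts almost separability into almost disjunctness if $\epsilon=o(k/n)$, and may fail to do so if $\epsilon$ is a large constant times $k/n$.

\section{Proof of main result}\label{secproof}

Throughout this section $k$ and $\epsilon$ are as in Theorem \ref{main}. Put
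\[
 \Lambda=\ln(n/\epsilon),\qquad M^+=\max\{M_0,\min\{M_1,M_2\}\},
\]
so that $\Lambda\ge\ln n$ and $\Lambda=o(k)$. Since $\ln(n/k)+\ln(k/\epsilon)=\Lambda$, we have
\begin{equation}\label{size}
 \frac{k\Lambda}{2\ln2}\le M^+\le\max\{M_0,M_1\}\le3k\Lambda .
\end{equation}

We begin with the lower bound. M\'ezard and Toninelli \cite{MT} and Aldridge \cite{linear} used the Harris--FKG inequality to bound the probability that a given column is covered. Our first lemma is a constructive form of their bound. It shows how to add columns to a random set so that it covers a given column, while controlling the law of the result.

\begin{lemma}\label{plant}
Let $\mat B$ be a matrix whose row $a$ has $d_a\ge2$ ones, for every $a$. Fix a column $i$, and let $\pi$ be the law of a $p$-random set of the other columns. Start from a set with law $\pi$ and visit the rows $a\in S_i$ in order. If no current member has a one in row $a$, add a $p$-random subset of the $d_a-1$ columns other than $i$ in that row, conditioned to be nonempty. Then the final set covers $i$, and its law is pointwise at most $\pi/b_i$, where
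\[
 b_i=\prod_{a\in S_i}\big(1-(1-p)^{d_a-1}\big).
\]
\end{lemma}

\begin{proof}
Suppose the law is at most $C\pi$ before we visit row $a$. Let $N$ be the set of columns other than $i$ in that row, and put $s=(1-p)^{|N|}$. A set $X$ can be the outcome of the visit only if it meets $N$, and then the previous set was $X$ or $X\setminus N$. So its probability is at most
\[
 C\pi(X)+C\pi(X\setminus N)\frac{p^{|X\cap N|}(1-p)^{|N\setminus X|}}{1-s}
 =C\pi(X)\left(1+\frac s{1-s}\right)=\frac{C\pi(X)}{1-s}.
\]
Multiplying over the rows of $S_i$ gives the result.
\end{proof}

Let $\F$ be the family of sets $X$ for which there are columns $i\in X$ and $j\ne i$ such that $X\setminus\{i,j\}$ covers both $i$ and $j$. Here $j$ may or may not belong to $X$.

\begin{lemma}\label{few}
Suppose every column has at most $W$ ones. If $X\notin\F$, and $X'\supseteq X$ satisfies $|X'\setminus X|\le t$, then $X'$ has at most $(W+1)(t+1)$ redundant members.
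\end{lemma}

\begin{proof}
Let $i$ and $j$ be distinct redundant members of $X$. As $X\notin\F$, some row of $S_i\cup S_j$ contains no other member of $X$. By redundancy this row contains both $i$ and $j$. It therefore lies in $S_i$ and determines $j$, so $X$ has at most $W+1$ redundant members.

Any other redundant member of $X'$ either lies in $X'\setminus X$, or was the only member of $X$ in some row of $S(X'\setminus X)$. There are at most $t+Wt$ of these.
\end{proof}

The next proposition is the heart of the paper. The trimming in its first step follows \cite{optimal,BPS}.

\begin{proposition}\label{lower}
Fix $\delta>0$. Let $\mat A$ have $n$ columns and $m\le\min\{(1-\delta)n,3k\Lambda\}$ rows, and put $b=\exp(-(\ln2)^2m/k)$. Then the following hold, uniformly in $\mat A$.
\begin{enumerate}
\item[(a)] The fraction of ambiguous $k$-sets is at least $\ee^{-o(\Lambda)}\min\{1,\,kb,\,nkb^2\}$.
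\item[(b)] A $(k/n)$-random set has a redundant member with probability at least $\ee^{-o(\Lambda)}\min\{1,\,kb\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $b\ge\ee^{-2\Lambda}$, so probabilities of size $\ee^{-\omega(\Lambda)}$ are negligible. Set
\[
 \eta=\max\big\{(\Lambda/k)^{1/3},\ 1/\Lambda,\ (k/n)^{1/2}\big\}=o(1),\qquad p=(1-2\eta)k/n .
\]
By the Chernoff bound, a $p'$-random set with $p'\le(1-\eta)k/n$ has more than $k$ members with probability $\ee^{-\Omega(\eta^2k)}=\ee^{-\omega(\Lambda)}$.

\medskip\noindent\emph{Step 1: trimming.}
Call a row \emph{heavy} if it has more than $\Lambda^3n/k$ ones, and delete the heavy rows. At most $3\Lambda^4n$ ones remain. Delete the columns that still have more than $W=\Lambda^5$ ones, leaving $n_1=(1-o(1))n$ columns. Finally, as long as some row contains at most one of the remaining columns, delete that row together with the column, if there is one.

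Call the result $\mat B$, with $m'$ rows and $n'$ columns. Each of its rows has at least two ones. A column of $\mat B$ has no ones in deleted rows other than heavy ones. If $r$ columns went in the last stage, then $m'\le m-r$ and $n'=n_1-r$. Since $r\le m\le(1-\delta)n$, it follows that
\[
 n'\ge\delta n/2,\qquad m'/n'\le m/n_1=(1+o(1))m/n .
\]
Until Step 4 we work in $\mat B$.

Write $\phi(x)=-\ln(1-\ee^{-x})$. This function is decreasing, and $x\phi(x)\le(\ln2)^2$, with equality at $x=\ln2$. Taking $x_a=p(d_a-1)\ge p$, the numbers $b_i$ of Lemma \ref{plant} satisfy
\[
 \sum_i\ln\frac1{b_i}\le\sum_a\Big(\frac{x_a}p+1\Big)\phi(x_a)\le m'\Big(\frac{(\ln2)^2}p+\phi(p)\Big)=(1+o(1))\frac{m'(\ln2)^2}p .
\]
So the average of $\ln(1/b_i)$ is at most $\ln(1/b)+o(\Lambda)$. Let $I$ be the set of columns where $\ln(1/b_i)$ is at most $1+\eta$ times its average. Markov's inequality gives $|I|\ge\eta n'/2\ge\delta\eta n/4$. By the choice of $\eta$,
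\begin{equation}\label{lambda}
 k=o(|I|),\qquad \lambda:=|I|\min_{i\in I}b_i\ge nb\,\ee^{-o(\Lambda)} .
\end{equation}

\medskip\noindent\emph{Step 2: planting a covered column.}
Let $R$ be a $p$-random set of columns of $\mat B$, and choose $i\in I$ uniformly and independently. Apply the procedure of Lemma \ref{plant} to $R\setminus\{i\}$. Call the outcome $R^-$, and put $R^+=R^-\cup\{i\}$. Then $i$ is a non-member covered by $R^-$, and is a redundant member of $R^+$. For any set $X$, the lemma gives
\[
 \Pr(R^+=X\mid i)\le\frac{\Pr(R=X)}{p\,b_i},\qquad \Pr(R^-=X\mid i)\le\frac{\Pr(R=X)}{(1-p)b_i}.
\]
We average over $i$, counting for each $X$ the values of $i$ that can produce it. Put $H=(W+1)(\Lambda^9+1)=\ee^{o(\Lambda)}$. If every set in a family $\mathcal A$ has at most $H$ redundant members, then
\begin{equation}\label{plus}
 \Pr(R\in\mathcal A)\ge\frac{p\lambda}H\,\Pr(R^+\in\mathcal A).
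\end{equation}
If $\G_1$ is the family of sets that cover exactly one non-member, then
\begin{equation}\label{minus}
 \Pr(R\in\G_1)\ge\frac\lambda2\,\Pr(R^-\in\G_1).
\end{equation}

Each of the at most $W$ visits adds a binomial number of columns, conditioned to be positive, or adds nothing. So it adds at most $1+pd_a\le1+\Lambda^3$ columns in expectation. Hence, for any $R$ and $i$, we have $|R^+\setminus R|\le\Lambda^9$ with conditional probability $1-o(1)$. By Lemma \ref{few},
\begin{equation}\label{tame}
 \Pr(R^+\text{ has at most $H$ redundant members}\mid R,i)=1-o(1)\quad\text{if }R\notin\F .
\end{equation}

\medskip\noindent\emph{Step 3: clustered or not.}
Let $f=\Pr(R\in\F)$, and let $h\ge f$ be the probability that $R$ has a redundant member. We claim that
\begin{equation}\label{claim}
 f\ge\ee^{-o(\Lambda)}\min\{1,kb,nkb^2\},\qquad h\ge\ee^{-o(\Lambda)}\min\{1,kb\}.
\end{equation}
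We may assume $f\le1/4$. By \eqref{tame}, $R^+$ then has between $1$ and $H$ redundant members with probability at least $3/4-o(1)$. So \eqref{plus} gives $h\ge p\lambda/(2H)$, which by \eqref{lambda} is the second claim. For the first, let $\F_H$ consist of the sets in $\F$ with at most $H$ redundant members. There are two cases.

Suppose first that $\Pr(R^-\in\G_1)\le1/2$, so that covered columns tend to come together. With probability at least $1/2$ the set $R^-$ covers a non-member $j\neq i$, and then $R^+\in\F$. Hence $\Pr(R^+\in\F_H)\ge1/4-o(1)$, and \eqref{plus} gives
\[
 f\ge\frac{p\lambda}{5H}\ge kb\,\ee^{-o(\Lambda)} .
\]

Suppose instead that $\Pr(R^-\in\G_1)>1/2$. Then $\Pr(R\in\G_1)\ge\lambda/4$ by \eqref{minus}. If $f\ge\lambda/8$ we are done. Otherwise, with probability at least $\lambda/9$ we have $R\in\G_1\setminus\F$ and $|R|\le k$. Condition on such an $R$, and let $j$ be the non-member that it covers.

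Since $k=o(|I|)$, we have $i\notin R\cup\{j\}$ with probability $1-o(1)$. In that event every row of $S_j$ already contains a member of $R\setminus\{i\}$. The procedure adds nothing at these rows, so it never adds $j$. Thus $R^-$ covers both of the non-members $i$ and $j$, and $R^+\in\F$. Together with \eqref{tame} this shows that $\Pr(R^+\in\F_H)\ge\lambda/10$. Now \eqref{plus} gives
\[
 f\ge\frac{p\lambda^2}{10H}\ge nkb^2\,\ee^{-o(\Lambda)},
\]
and \eqref{claim} is proved.

\medskip\noindent\emph{Step 4: returning to $\mat A$.}
Given $R\in\F$, fix $i$ and $j$ as in the definition of $\F$, and at most $2W$ members of $R\setminus\{i,j\}$ that cover them. Discard each member of $R$ independently with probability $\tau=1/(2W+2)$. With probability at least $\tau(1-\tau)^{2W+1}\ge\tau/\ee$, column $i$ and the chosen members survive while $j$ is absent.

To the survivors add a $p(1-\tau)$-random set of the columns outside $\mat B$, and an $(\eta k/n)$-random set $R_1$ of all the columns, both drawn independently. The union $\K^\circ$ is $p'$-random for some $p'\le(1-\eta)k/n$. The probability that $j\in R_1$ is $o(1)$. The probability that some heavy row contains no member of $R_1\setminus\{i,j\}$ is at most $n\exp(2-\eta\Lambda^3)=o(1)$. So with probability $f\ee^{-o(\Lambda)}$ or more, there are $i\in\K^\circ$ and $j\notin\K^\circ$ that are both covered by $\K^\circ\setminus\{i\}$ in $\mat A$.

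If $|\K^\circ|\le k$, extend $\K^\circ$ at random to a $k$-set $\K$, which by symmetry is uniformly distributed. The extension avoids $j$ with probability at least $1-k/n$. In that case, exchanging $i$ for $j$ leaves $S(\K)$ unchanged. Since $|\K^\circ|>k$ has negligible probability, (a) follows from \eqref{claim}.

For (b) we argue in the same way, starting from a redundant member of $R$ and taking $\tau=0$. This shows that $\K^\circ$ has a redundant member with probability at least $(1-o(1))h$. That property is increasing, and $p'\le k/n$.
\end{proof}

For the upper bound we use a partitioned form of the near-constant column weight design \cite{JAS}. There are $w$ blocks of $q=\lceil k/\ln2\rceil$ rows. Each column has a single one in each block, and all these positions are uniform and independent. The following lemma is proved in the appendix.

\begin{lemma}\label{upper}
Fix $0<\delta\le1$, and suppose $w\ge\Lambda/2$ and $w\ge(1+\delta)\ln(n/k)$. Let $\K$ be a fixed set of $k$ columns of this random matrix.
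\begin{enumerate}
\item[(a)] If $w\ge(1+\delta)\log_2(k/\epsilon)$, then the probability that $\K$ is ambiguous or has a redundant member is $o(\epsilon)$.
\item[(b)] If $2w\ge(1+\delta)\log_2(nk/\epsilon)$, then the probability that $\K$ is ambiguous is $o(\epsilon)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $0<\delta<1$ and take $w=\lceil(1+\delta)M^+\ln2/k\rceil$. By \eqref{size} and the definition of $M^+$, one of the two parts of Lemma \ref{upper} applies. The expected fraction of ambiguous sets is therefore $o(\epsilon)$. So some matrix with $wq=(1+\delta+o(1))M^+$ rows is $\epsilon$-almost $k$-separable. The identity matrix shows that $n$ rows also suffice.

Conversely, suppose that for infinitely many $n$ there is an $\epsilon$-almost $k$-separable matrix with $m\le(1-\delta)\min\{n,M^+\}$ rows. By Theorem \ref{known},
\[
 (1-o(1))\max\left\{M_0,\ \frac{k\ln k}{(\ln2)^2}\right\}\le m\le(1-\delta)M^+ .
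\]
Hence $M^+=\min\{M_1,M_2\}$. Comparing the left side with $(1-\delta)M_1$ shows first that $\ln k=O(\ln(1/\epsilon))$, and then that $\ln(n/k)=O(\ln(1/\epsilon))$. Thus $\Lambda=O(\ln(1/\epsilon))$.

Next, $m\le(1-\delta)M_1$ gives $kb\ge\epsilon^{1-\delta}$, and $m\le(1-\delta)M_2$ gives $nkb^2\ge\epsilon^{1-\delta}$. By Proposition \ref{lower}(a), the fraction of ambiguous sets is at least $\epsilon^{1-\delta}\ee^{-o(\Lambda)}$. This exceeds $\epsilon$ for large $n$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{order}]
Theorem \ref{main} holds for every admissible sequence $\epsilon(n)$. So there is a constant $c\in(0,1)$ such that, for large $n$, its formula is correct within a factor of $2$ whenever $\Lambda\le ck$. By \eqref{size}, this proves the corollary for $\epsilon\ge n\ee^{-ck}$. For smaller $\epsilon$, the lower bound $\Omega(\min\{n,k^2\})$ follows by monotonicity. The matching upper bound comes from the identity and Kautz--Singleton matrices.
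\end{proof}

\section{From almost separable to almost disjunct}

Chen and Hwang observed that two covered columns, each with its own cover, produce an ambiguous set. We run their idea on random covers. Some care is needed because each of the two columns may be used to cover the other.

\begin{proof}[Proof of Theorem \ref{CH}]
(a) Let $g_j$ be the probability that a uniformly random $k$-set covers $j$ without containing it, and let $j_0$ maximise $g_j$. Add a row whose only one is in column $j_0$. The new matrix is $g$-almost $k$-disjunct, where $g$ is the probability that a random $k$-set covers a non-member other than $j_0$ in the old matrix. It remains to bound $g$, and for this we work in the old matrix.

Let $\K_1$ and $\K_2$ be independent uniformly random $k$-sets. With probability $g$, the set $\K_1$ covers a non-member $i\ne j_0$. Condition on such a $\K_1$ and fix $i$. The probability that $\K_2$ covers a non-member other than $i$ is at least $\max\{g_{j_0},\,g-g_i\}\ge g/2$.

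Let $\mathcal E$ be the event that $i\notin\K_2$ and that $\K_2\cup\{i\}$ covers some $j\notin\K_2\cup\{i\}$. To bound its probability, take a uniform $k$-set and, if it contains $i$, replace $i$ by a uniformly random non-member. The result is uniform among the $k$-sets avoiding $i$. If the original set covered a non-member $j\ne i$, then the result satisfies $\mathcal E$ unless the replacement was $j$. Therefore
\[
 \Pr(\mathcal E\mid\K_1)\ge\Big(1-\frac kn\Big)\Big(1-\frac1{n-k}\Big)\frac g2=\Big(1-\frac{k+1}n\Big)\frac g2\ge\frac g3 .
\]

Extend $\K_1\cup\K_2$ at random to a set $\K$ of size $2k+\ell$. By symmetry $\K$ is uniformly distributed. Suppose $\mathcal E$ holds and fix its column $j$. If $j\in\K_1$, then $\K$ avoids $i$ with probability at least $1/2$. If $j\notin\K_1$, then $\K$ contains $i$ and avoids $j$ with probability at least $\ell/(2n)$. In either case, $\K$ contains exactly one of $i$ and $j$ with probability at least $\ell/(2n)$.

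When this happens, put $X=\K\cup\{i,j\}$. The set $X\setminus\{i\}$ contains $\K_1$, so it covers $i$. The set $X\setminus\{j\}$ contains $\K_2\cup\{i\}$, so it covers $j$. Both sets thus have union $S(X)$, and one of them is $\K$. So $\K$ is ambiguous, and $\epsilon\ge g^2\ell/(6n)$, as required.

(b) Start from the identity matrix, and for $s\le t$ give column $2s$ an extra one in row $2s-1$. Call $\{2s-1,2s\}$ a \emph{pair}. A set that contains no whole pair is contained in every set with the same union, so it is not ambiguous. The fraction of ambiguous $3k$-sets is therefore at most $t(3k/n)^2=9Ck/n$.

Now add any row, and let $T$ be the set of columns with a one in it. A random $k$-set $\K$ contains a whole pair with probability at most $Ck/n$, and misses a given set of at least $t/2$ columns with probability at most $\ee^{-C/2}$. If $|T|\ge t/2$, we ask that $\K$ meet $T$ and contain the even column of some pair. If $|T|<t/2$, we ask that $\K$ contain the even column of some pair whose odd column is outside $T$. In both cases, unless $\K$ contains the whole pair, it covers the odd column as a non-member. The stated bound follows.
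\end{proof}

\section{Error exponents for nonadaptive group testing}

In nonadaptive group testing we observe the set $S(\K)$ of positive tests and must output the defective set $\K$. Suppose $\K$ is a uniformly random $k$-set, with $k$ known. The best decoder always succeeds on unambiguous sets, and fails on at least half of the ambiguous ones. So Theorem \ref{main} also gives the number of tests needed for error probability $\epsilon$, since replacing $\epsilon$ by $2\epsilon$ does not affect the formula to first order, and Theorem \ref{known} covers constant error probabilities.

In the other standard model, each item is defective independently with probability $k/n$. The two models need the same number of tests to first order when $\epsilon$ is fixed \cite{BPS}. For small $\epsilon$ they can differ by a factor approaching $2$.

\begin{theorem}\label{iid}
Let $k$ and $\epsilon$ be as in Theorem \ref{main}, and let the defective set be $(k/n)$-random. The least number of nonadaptive tests that allows error probability at most $\epsilon$ is
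\[
 (1+o(1))\min\big\{n,\ \max\{M_0,M_1\}\big\}.
\]
\end{theorem}

\begin{proof}
Since $k/n<1/2$, an optimal decoder outputs a smallest set consistent with the tests. It fails whenever the defective set has a redundant member. The lower bound now follows exactly as in the proof of Theorem \ref{main}, with $\max\{M_0,M_1\}$ in place of $M^+$ and with Proposition \ref{lower}(b) in place of (a).

For the upper bound, call $\K$ \emph{good} if no other set of size at most $|\K|$ has the same union. We need two observations.

First, an unambiguous set $\K$ with no redundant member is good. Indeed, a competing set $\L$ cannot be a subset of $\K$, so padding it with members of $\K$ would make $\K$ ambiguous.

Second, a subset $\K'$ of a good set $\K$ is good. If $S(\L')=S(\K')$ and $|\L'|\le|\K'|$, then $\L'\cup(\K\setminus\K')$ must equal $\K$, which forces $\L'=\K'$.

Put $k_+=\lceil(1+(\Lambda/k)^{1/3})k\rceil$. By the Chernoff bound, the defective set has size at most $k_+$ except with probability $o(\epsilon)$, and can then be extended to a uniformly random $k_+$-set. For any fixed $\delta\in(0,1)$, Lemma \ref{upper}(a), applied with $k_+$, gives a matrix with $(1+\delta+o(1))\max\{M_0,M_1\}$ rows for which this larger set is good except with probability $o(\epsilon)$. The defective set is then good as well, and the decoder finds it. Individual testing gives the bound $n$.
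\end{proof}

Following \cite{BJA}, the \emph{rate} of a design with $m$ tests is $\log_2\binom nk/m$. Write $x_+=\max\{x,0\}$.

\begin{corollary}\label{exponent}
Fix $0<\beta<1$ and $0<R<1$. Let $k=\lceil n^{1-\beta}\rceil$ and $m=\lfloor R^{-1}\log_2\binom nk\rfloor$. For a uniformly random set of $k$ defectives, the least error probability over all nonadaptive designs with $m$ tests is $n^{-E(R)+o(1)}$, where
\[
 E(R)=\left(\frac{\beta\ln2}R-(1-\beta)\right)_++\left(\frac{\beta\ln2}R-1\right)_+ .
\]
For independent defectives the same holds with the second term omitted.
\end{corollary}

\begin{proof}
Put $x=\beta\ln2/R$, so that $m\sim xk\ln n/(\ln2)^2$. Then $m=o(n)$ and $M_0\sim Rm$. For $\epsilon=n^{-s}$ with $s>0$ fixed,
\[
 M_1\sim\frac{1-\beta+s}x\,m,\qquad M_2\sim\frac{2-\beta+s}{2x}\,m .
\]
By Theorem \ref{main}, $m$ tests suffice if $s<\max\{x-1+\beta,\ 2x-2+\beta\}$, and do not suffice if $s$ exceeds this maximum. The positive part of the maximum is $E(R)$. For independent defectives use Theorem \ref{iid}, where only $M_1$ appears.
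\end{proof}

The exponent for known $k$ has a corner at $R=\beta\ln2$, which is the rate of the \texttt{COMP} algorithm on the designs of \cite{JAS}. Knowing $k$ improves the exponent precisely at rates below this one. Also, for $\beta>1/(1+\ln2)$ the exponent stays bounded away from zero as $R$ increases to $1$. In that range, polynomially small error can be had arbitrarily close to the counting bound.

\section{Conclusions and further work}

We have found the leading term in the number of rows of an $\epsilon$-almost $k$-separable matrix for $k=o(n)$ and $\ln(n/\epsilon)=o(k)$, and with it the error exponent of nonadaptive group testing when $k$ is a power of $n$. We have also located the point at which the Chen--Hwang theorem ceases to hold for almost separable matrices.

Theorem \ref{main} says nothing when $k=O(\log n)$, and for exponentially small $\epsilon$ we have only the order of growth in Corollary \ref{order}. In both cases the columns have weight comparable with $k$ or larger, so Lemma \ref{plant} adds too many columns.

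Nor do we determine the corresponding constant for almost disjunct matrices. Step 3 of Proposition \ref{lower} uses clusters of covered columns to produce ambiguous sets. For disjunctness the same clusters work against the lower bound.

\appendix

\section{Analysis of the random construction}

We prove Lemma \ref{upper}. As in \cite{sebo,ABG}, we sort the possible competitors of $\K$ by their overlap with it. The division into near and far competitors follows the analyses for fixed $\epsilon$ in \cite{SC,thresholds}.

Say that a $k$-set $\L$ is at \emph{distance} $d$ if $|\L\setminus\K|=d$, and that it is a \emph{rival} if $d\ge1$ and $S(\L)=S(\K)$. We choose a small constant $\eta>0$ depending on $\delta$, and then a small constant $\gamma>0$ depending on $\eta$. Note that $(1+\delta)(1-\delta/4)\ge1+\delta/2$.

\medskip\noindent\emph{Far rivals.}
We show that, for any fixed $\gamma>0$, a rival at distance $d\ge\gamma k$ exists with probability $\ee^{-\Omega(wk)}$. This is $o(\epsilon)$, as $w\ge\Lambda/2$ and $k\to\infty$.

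Let $m=wq$, and let $\zeta>0$ be a small constant. For $J\subseteq\K$, the size $|S(J)|$ has mean $m(1-\ee^{-|J|/q})+O(w)$. It depends on at most $wk$ independent choices, each of which changes it by at most $1$. By the bounded differences inequality \cite{mcd} and a union bound over the $2^k$ subsets, with probability $1-\ee^{-\Omega(wk)}$ we have
\begin{equation}\label{typical}
 \big|\,|S(J)|-m(1-\ee^{-|J|/q})\big|\le\zeta m\qquad\text{for all }J\subseteq\K .
\end{equation}
Condition on columns of $\K$ that satisfy \eqref{typical}, and fix $\L$ at distance $d\ge\gamma k$. Put $z=d/q\le\ln2$.

Suppose $S(\K)$ has $u$ rows in some block, of which $v$ lie outside $S(\K\cap\L)$. For $\L$ to be a rival, its $d$ new columns must all fall in these $u$ rows and must hit each of the $v$ rows. The number of ways to do so is $d!$ times the coefficient of $y^d$ in $(\ee^y-1)^v\ee^{y(u-v)}$. Evaluating this series at $y=z$ bounds the probability by
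\[
 \frac{d!}{(qz)^d}\,\ee^{zu}(1-\ee^{-z})^v=\exp\big(-d+O(\ln k)+zu+v\ln(1-\ee^{-z})\big).
\]
Since $\ee^{-k/q}=1/2+O(1/k)$, condition \eqref{typical} shows that over all blocks the $u$ sum to $m/2+O(\zeta m)$ and the $v$ sum to $m(\ee^z-1)/2+O(\zeta m)$. We also have
\[
 (\ee^z-1)\ln(1-\ee^{-z})\le-z\qquad(0<z\le\ln2).
\]
With $y=\ee^{-z}$, this says that $y\ln y-(1-y)\ln(1-y)\ge0$ on $[1/2,1]$, which holds because the function is concave there and vanishes at both ends.

The blocks are independent. So $\L$ is a rival with probability at most
\[
 \exp\big(-wd+O_\gamma(\zeta m)+O(w\ln k)\big)\le\exp\big(-(1-\delta/4)wd\big),
\]
if $\zeta$ is small enough. The number of sets at distance $d$ is at most
\[
 2^k(\ee n/d)^d\le\ee^{O(k)}(n/k)^d\le\exp\big((1-\delta/2)wd+O(k)\big),
\]
where we used $w\ge(1+\delta)\ln(n/k)$. As $w\to\infty$, the union bound over $\L$ and $d$ gives $\ee^{-\Omega(wk)}$.

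\medskip\noindent\emph{Near rivals in part (a).}
Call a row \emph{private} to $i\in\K$ if $i$ is the only member of $\K$ in it. Each block gives $i$ a private row independently, with probability $1/2+o(1)$. So if $\eta$ is small enough, $i$ has fewer than $\eta w$ private rows with probability at most $2^{-(1-\delta/4)w}$. The probability that this happens for some $i\in\K$ is at most $k(\epsilon/k)^{1+\delta/2}=o(\epsilon)$.

Suppose it happens for no $i$. Then $\K$ has no redundant member, and the $d$ new columns of a rival at distance $d\le\gamma k$ must hit at least $\eta wd$ specified rows. They hit $s$ specified rows of one block with probability at most $(d/q)^s\le\gamma^s$. There are at most $(nk)^d$ sets at distance $d$, so a near rival exists with probability at most
\[
 \sum_{d\ge1}\big(nk\gamma^{\eta w}\big)^d .
\]
Choose $\gamma$ with $\gamma^{\eta/2}\le\ee^{-5}$. Since $w\ge\Lambda/2$ and $nk\le\ee^{2\Lambda}$, the sum is $O(\ee^{-3\Lambda})=o(\epsilon)$. This proves (a).

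\medskip\noindent\emph{Near rivals in part (b).}
Fix $\L$ at distance $d\le\gamma k$ and look at one block. By the bounded differences inequality, $\K\cap\L$ occupies at most $(1/2+\eta)q$ of its rows, except with probability $\ee^{-\eta^2k}$. For small $\gamma$ this exceptional probability is at most $\eta^{2d}$.

If $S(\K)$ and $S(\L)$ agree in the block, then each of the $2d$ columns of $\K\mathbin\triangle\L$ either falls in a row occupied by $\K\cap\L$, or shares an unoccupied row with another of these columns. Suppose a given set of $s$ columns is of the second kind. Taken in order, at least $s/2$ of them fall in the row of an earlier one, which has probability at most $2^s(2\gamma)^{s/2}$. Hence, for small $\gamma$, the probability of agreement in the block is at most
\[
 \eta^{2d}+\sum_{s=0}^{2d}\binom{2d}s\Big(\frac12+\eta\Big)^{2d-s}\big(2\sqrt{2\gamma}\big)^s\le\Big(\frac12+3\eta\Big)^{2d}.
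\]
Choose $\eta$ with $1/2+3\eta\le2^{-(1-\delta/4)}$. As the blocks are independent, a near rival exists with probability at most
\[
 \sum_{d\ge1}\Big(nk\,2^{-2(1-\delta/4)w}\Big)^d\le\sum_{d\ge1}\Big(\epsilon\,(\epsilon/nk)^{\delta/2}\Big)^d=o(\epsilon).
\]
This proves (b). \qed

\begin{thebibliography}{99}

\bibitem{linear}
M Aldridge.
Individual testing is optimal for nonadaptive group testing in the linear regime.
\emph{IEEE Transactions on Information Theory}, \textbf{65}:4, 2058--2061, 2019.

\bibitem{ABG}
M Aldridge, L Baldassini, and K Gunderson.
Almost separable matrices.
arXiv:1410.1826, 2014.

\bibitem{BJA}
L Baldassini, O Johnson, and M Aldridge.
The capacity of adaptive group testing.
\emph{IEEE International Symposium on Information Theory}, 2676--2680, 2013.

\bibitem{BPS}
WH Bay, E Price, and J Scarlett.
Optimal non-adaptive probabilistic group testing in general sparsity regimes.
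\emph{Information and Inference}, \textbf{11}:3, 1037--1053, 2022. arXiv:2006.01325.

\bibitem{chen}
H-B Chen and FK Hwang.
Exploring the missing link among $d$-separable, $\overline d$-separable and $d$-disjunct matrices.
\emph{Discrete Applied Mathematics}, \textbf{155}:5, 662--664, 2007.

\bibitem{thresholds}
A Coja-Oghlan, O Gebhard, M Hahn-Klimroth, and P Loick.
Information-theoretic and algorithmic thresholds for group testing.
\emph{IEEE Transactions on Information Theory}, \textbf{66}:12, 7911--7928, 2020.

\bibitem{optimal}
A Coja-Oghlan, O Gebhard, M Hahn-Klimroth, and P Loick.
Optimal group testing.
\emph{Conference on Learning Theory}, 1374--1388, 2020. arXiv:1911.02287.

\bibitem{DR}
AG D'yachkov and VV Rykov.
Bounds on the length of disjunctive codes.
\emph{Problems of Information Transmission}, \textbf{18}:3, 166--171, 1982.

\bibitem{DVPS}
AG D'yachkov, IV Vorobyev, NA Polyanskii, and VYu Shchukin.
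Almost disjunctive list-decoding codes.
arXiv:1407.2482, 2014.

\bibitem{JAS}
O Johnson, M Aldridge, and J Scarlett.
Performance of group testing algorithms with near-constant tests per item.
\emph{IEEE Transactions on Information Theory}, \textbf{65}:2, 707--723, 2019.

\bibitem{ks}
WH Kautz and RC Singleton.
Nonrandom binary superimposed codes.
\emph{IEEE Transactions on Information Theory}, \textbf{10}:4, 363--377, 1964.

\bibitem{malyutov}
MB Malyutov.
The separating property of random matrices.
\emph{Mathematical Notes of the Academy of Sciences of the USSR}, \textbf{23}:1, 84--91, 1978.

\bibitem{mcd}
C McDiarmid.
On the method of bounded differences.
\emph{Surveys in Combinatorics}, Cambridge University Press, 148--188, 1989.

\bibitem{MT}
M M\'ezard and C Toninelli.
Group testing with random pools: optimal two-stage algorithms.
arXiv:0706.3104, 2007.

\bibitem{SC}
J Scarlett and V Cevher.
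Phase transitions in group testing.
\emph{ACM--SIAM Symposium on Discrete Algorithms}, 40--53, 2016.

\bibitem{sebo}
A Seb\H o.
On two random search problems.
\emph{Journal of Statistical Planning and Inference}, \textbf{11}:1, 23--31, 1985.

\end{thebibliography}

\end{document}
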